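# When Does the KL Divergence Inherit $(L_0,L_1)$-Smoothness? A Sharp Kernel Threshold for Clipped SVGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(L_0,L_1)$-smoothness condition bounds the curvature of a function by the norm of its gradient, and it explains why gradient clipping works. Sun, Karagulyan and Richtárik analyzed Stein Variational Gradient Descent (SVGD) for targets $\pi\propto e^{-V}$ with $(L_0,L_1)$-smooth $V$. SVGD, however, minimizes $\mathrm{KL}(\cdot\mid\pi)$. We ask whether this objective inherits the condition from $V$. For the usual radial kernels in dimension $d\ge2$, it does so for every such $V$ if and only if the kernel decays at least like $|x-y|^{-d/2}$. In that case, clipped SVGD in the population limit satisfies a descent lemma with a step-size rule independent of the initialization. Its complexity is linear in the initial divergence $K$, whereas constant step-sizes that guarantee descent need $\Omega(K^2/\log K)$ iterations. For kernels of order $|x-y|^{-a}$ with $a<d/2$, the best descent rule based on the Stein discrepancy has complexity $K^{2-2a/d}$, up to logarithms. For log-concave targets and inverse multiquadric kernels in dimension $d\ge5$, the threshold moves to $a=2$.

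## 1 Introduction

Bayesian inference requires integrals against a distribution on $\mathbb R^d$ of the form
$$\pi(x)=Z^{-1}e^{-V(x)},$$
where the potential $V$ is known and the constant $Z$ is not. Since $\pi$ is the unique minimizer of $\mathrm{KL}(\cdot\mid\pi)$, one can approximate it by running an optimization method on probability measures. It is then natural to ask which results from optimization carry over.

We consider one such result. Zhang et al. (2020) call $F$ $(L_0,L_1)$-smooth if $\|\nabla^2F\|_{op}\le L_0+L_1|\nabla F|$. For these functions the gradient norm tells the algorithm how long a step is safe. Clipped gradient descent therefore works from every starting point with the same parameters. We determine when this is true for SVGD.

### 1.1 SVGD

SVGD is due to Liu and Wang (2016), and its population limit was first studied by Liu (2017). For potentials with bounded Hessian, Korba et al. (2020) proved a descent lemma under a condition on the trajectory. Salim et al. (2022) replaced that condition by Talagrand's $\mathrm T_1$ inequality.

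Our starting point is Sun et al. (2023), who treat $(L_0,L_1)$-smooth potentials of polynomial growth under a generalized $\mathrm T_p$ inequality; see also Sun and Richtárik (2022). They bound the curvature of the objective through $\mathbb E_\mu|\nabla V|$, and their constant step-size shrinks as the initial divergence grows.

Recently, Z. Liu et al. (2026) dispensed with transport inequalities for upper smooth potentials. They also obtained a complexity linear in the initial divergence by normalizing the steps. Upper smoothness allows at most quadratic growth, and it bounds the curvature from above by a constant, so our question does not arise there. For finitely many particles, see their paper and Banerjee et al. (2025).

### 1.2 Contributions

The gradient norm available to SVGD is the kernelized Stein discrepancy. It involves an average of the *vectors* $\nabla V$, while the curvature is controlled by an average of their *lengths*. The vectors can cancel, and we measure how much.

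**Smoothness.** The KL divergence inherits $(L_0,L_1)$-smoothness from every potential exactly when the kernel is $O(|x-y|^{-d/2})$ (Theorems 1 and 2). Gaussian and Matérn kernels qualify. The kernel $(1+|x-y|^2)^{-1/2}$ qualifies only for $d\le2$. Theorem 4 gives the threshold for log-concave targets.

**Complexity.** We find the optimal dependence on $K=\mathrm{KL}(\mu_0\mid\pi)$, up to logarithms, among step-size rules that use the Stein discrepancy and guarantee descent. Clipping attains it, and constant step-sizes do not (Theorem 3).

| Paper | Smoothness | Other conditions | Step-size | Complexity |
|---|---|---|---|---|
| Salim et al. (2022) | $L$-smooth | $\mathrm T_1$ | constant | $K^{3/2}/\varepsilon$ |
| Z. Liu et al. (2026) | upper smooth | none | normalized | $K/\varepsilon$ |
| Sun et al. (2023) | $(L_0,L_1)$ | polynomial growth, Bolley–Villani inequality | constant | $K^2/\varepsilon$ |
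| This paper | $(L_0,L_1)$ | radial kernel, $O(r^{-d/2})$ | clipped | $K/\varepsilon$ |
| This paper | $(L_0,L_1)$ | radial kernel, $O(r^{-a})$, $a<d/2$ | clipped | $K^{2-2a/d}/\varepsilon$ |

*Table 1: Iterations sufficient for $I_{\rm Stein}\le\varepsilon$ when $K\ge1$, with all other parameters fixed.*

### 1.3 Paper structure

Section 2 fixes the setting and Section 3 states the main results. Section 4 treats Gaussian kernels and log-concave targets. Section 5 lists open questions. All proofs are in the Appendix.

## 2 Mathematical setting of the problem

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $Jf$ for the Jacobian, $T\#\mu$ for the pushforward, and $\mathrm{KL}(\mu)=\mathrm{KL}(\mu\mid\pi)$. The unit cubes are $Q_z=z+[0,1)^d$, $z\in\mathbb Z^d$. For a bounded positive definite kernel $q$ and a finite scalar or vector measure $\sigma$, put
$$\|\sigma\|_q^2=\iint q(x,y)\,\langle\sigma(dx),\sigma(dy)\rangle,\qquad \hat\sigma(\xi)=\int e^{-i\langle\xi,x\rangle}\sigma(dx).$$
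The constants $c,C>0$ may change from line to line. They depend only on $d,L_0,L_1$, the kernel and its decay exponent $a$.

### 2.2 The definition of the clipped SVGD

Let $\mathcal H_0$ be the reproducing kernel Hilbert space of $k$, let $\mathcal H=\mathcal H_0^d$, and write $k_x=k(x,\cdot)$. If $\int|\nabla V|\,d\mu<\infty$, the SVGD direction and the Stein discrepancy are
$$g_\mu=\int\big(k_x\nabla V(x)-\nabla_xk_x\big)\mu(dx),\qquad S(\mu)=\|g_\mu\|_{\mathcal H}=I_{\rm Stein}(\mu\mid\pi)^{1/2}.$$
The reproducing property gives
$$\int\big(\langle\nabla V,f\rangle-\operatorname{div}f\big)d\mu=\langle g_\mu,f\rangle_{\mathcal H},\qquad f\in\mathcal H.\tag{1}$$
The algorithm is $\mu_{n+1}=(I-\gamma_ng_{\mu_n})\#\mu_n$. *Clipped SVGD* with parameter $\eta>0$ uses
$$\gamma_n=\eta/\max\{1,S(\mu_n)\}.$$

The second derivative of $t\mapsto\mathrm{KL}((I-tf)\#\mu)$ at $t=0$ is
$$\mathrm{Hess}_\mu(f)=\int\big(\operatorname{tr}[(Jf)^2]+\langle f,\nabla^2Vf\rangle\big)d\mu.$$

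**Definition 1.** The KL divergence *inherits smoothness* from $V$ if there are $M_0,M_1$ such that
$$|\mathrm{Hess}_\mu(f)|\le\big(M_0+M_1S(\mu)\big)\|f\|_{\mathcal H}^2$$
for all $f\in\mathcal H$ and all $\mu$ with $\mathrm{KL}(\mu)<\infty$.

### 2.3 Assumptions

Fix $L_0,L_1>0$. Both assumptions below hold throughout.

**Assumption $(L_0,L_1)$.** $V\in C^2(\mathbb R^d)$, $e^{-V}$ is integrable, and $\|\nabla^2V\|_{op}\le L_0+L_1|\nabla V|$.

We denote this class by $\mathcal V$ and set
$$\ell=\big(L_0^2+L_1^2|\nabla V|^2\big)^{1/2},$$
so that $\|\nabla^2V\|_{op}\le\sqrt2\,\ell$. By Grönwall's inequality, as in Sun et al. (2023), $L_0+L_1|\nabla V|$ grows by at most a factor $e^{L_1r}$ over a distance $r$. Hence
$$|V(x+v)-V(x)-\langle\nabla V(x),v\rangle|\le2^{-1/2}e^{L_1|v|}\ell(x)|v|^2.\tag{2}$$
The right-hand side is at most $\ell(x)|v|^2$ when $L_1|v|\le1/4$.

**Assumption (ker).** $k(x,y)=\kappa(|x-y|)$ with $\kappa(r)=\int e^{-tr^2}M(dt)$, where $M$ is a probability measure on $(0,\infty)$ and $b^2:=2\int t\,M(dt)<\infty$.

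This covers Gaussian, inverse multiquadric and twice differentiable Matérn kernels. We have $\|k_x\|_{\mathcal H_0}=1$ and $\langle\partial_{x_i}k_x,\partial_{x_j}k_x\rangle_{\mathcal H_0}=b^2\delta_{ij}$. Therefore
$$|f(x)|\le\|f\|_{\mathcal H},\qquad\|Jf(x)\|_{HS}\le b\|f\|_{\mathcal H},\qquad\|\nabla V\mu\|_k\le S(\mu)+b\sqrt d.\tag{3}$$
Moreover $\|\sigma\|_k^2=\int|\hat\sigma|^2w\,d\xi$, where the spectral density
$$w(\xi)\propto\int t^{-d/2}e^{-|\xi|^2/(4t)}M(dt)$$
is bounded below by a positive constant on every ball.

## 3 Main result

The relevant curvature is
$$\Lambda(\mu)=\sup\Big\{\int|f|^2\ell\,d\mu:\ \|f\|_{\mathcal H}\le1\Big\}.$$
By (3), $|\mathrm{Hess}_\mu(f)|\le(b^2+\sqrt2\Lambda(\mu))\|f\|^2_{\mathcal H}$. Our first statement is the one-step estimate of Korba et al. (2020) and Sun et al. (2023), except that $|f|^2$ is kept inside the integral.

**Proposition 1.** If $\mathrm{KL}(\mu)<\infty$ and $\gamma S(\mu)\le(2b+4L_1)^{-1}$, then
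$$\mathrm{KL}\big((I-\gamma g_\mu)\#\mu\big)-\mathrm{KL}(\mu)\le-\gamma\big[1-\gamma(b^2+\Lambda(\mu))\big]S(\mu)^2.$$

Two lemmas control the measure $\nu=\ell\mu$. The first bounds its total mass and shows that $g_\mu$ is defined whenever $\mathrm{KL}(\mu)<\infty$. Z. Liu et al. (2026) prove a bound of this type for upper smooth potentials.

**Lemma 1.** $\nu(\mathbb R^d)\le L_0+8L_1^2\big(d+\mathrm{KL}(\mu)\big)$.

The second lemma is the main estimate. Under Assumption $(L_0,L_1)$, the direction of $\nabla V$ turns at a bounded rate wherever $\nabla V$ is large. This limits the cancellation in $g_\mu$.

**Lemma 2.** If $\nu(\mathbb R^d)<\infty$, then $\big(\sum_z\nu(Q_z)^2\big)^{1/2}\le C\big(1+S(\mu)\big)$.

**Theorem 1 (Descent lemma).** Suppose that $\kappa(r)=O(r^{-a})$ as $r\to\infty$, with $0<a\le d/2$, and put $\theta=1-2a/d$. For every $V\in\mathcal V$ and every $\mu$ with $\mathrm{KL}(\mu)<\infty$,
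$$\Lambda(\mu)\le C\big(1+\mathrm{KL}(\mu)\big)^\theta\big(1+S(\mu)\big)^{1-\theta}.\tag{4}$$
If $\mathrm{KL}(\mu_0)\le K$ and $\eta\le c(1+K)^{-\theta}$, then clipped SVGD satisfies, for all $n$,
$$\mathrm{KL}(\mu_{n+1})-\mathrm{KL}(\mu_n)\le-\frac\eta2\min\{S(\mu_n)^2,S(\mu_n)\}.\tag{5}$$
In particular, if $\kappa(r)=O(r^{-d/2})$, the KL divergence inherits smoothness from every $V\in\mathcal V$, and $\eta$ does not depend on $\mu_0$.

**Corollary 1 (Convergence).** Under the conditions of Theorem 1, for $\varepsilon\le1$ some $n\le2K/(\eta\varepsilon)$ has $I_{\rm Stein}(\mu_n\mid\pi)\le\varepsilon$. Moreover, $\mu_n\to\pi$ weakly.

For the converse, call $V$ *unstable* for $k$ if, for all $s,\gamma,N>0$, there is $\mu$ with $\mathrm{KL}(\mu)<\infty$ and
$$S(\mu)=s,\qquad\mathrm{Hess}_\mu(g_\mu)\ge N,\qquad\mathrm{KL}\big((I-\gamma g_\mu)\#\mu\big)\ge\mathrm{KL}(\mu)+N.$$
For such a potential, inheritance fails, and no positive step-size computed from $S(\mu)$ guarantees descent.

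**Theorem 2 (Converse).** Let $d\ge2$. There is a single $V\in\mathcal V$, with $V\ge c|x|$ and $|\nabla V|\le C(1+|x|)$, that is unstable for every kernel with $\sup_rr^{d/2}\kappa(r)=\infty$.

This target has an exponential moment. By Bolley and Villani (2005, Corollary 2.3), it satisfies all the assumptions of Sun et al. (2023) with $p=1$.

We turn to complexity. A *rule* is a function $\Gamma:[0,\infty)\to(0,\infty)$, used as $\gamma_n=\Gamma(S(\mu_n))$. It is *$K$-safe* if one step never increases the divergence, for any $V\in\mathcal V$ and any $\mu$ with $\mathrm{KL}(\mu)\le K$. Let $n(\Gamma,K)$ be the first index with $I_{\rm Stein}\le\varepsilon$, in the worst case over $V\in\mathcal V$ and $\mathrm{KL}(\mu_0)\le K$.

**Theorem 3 (Complexity).** Let $d\ge2$ and $0<\varepsilon<\min\{1,b^2d/4\}$. Suppose either that $\kappa(r)=O(r^{-d/2})$ and $\theta=0$, or that $\kappa(r)\asymp(1+r)^{-a}$ with $0<a<d/2$ and $\theta=1-2a/d$. For all large $K$:

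1. Clipping with $\eta=c(1+K)^{-\theta}$ is $K$-safe and has $n(\Gamma,K)\le CK^{1+\theta}/\varepsilon$.
2. Every $K$-safe rule has $n(\Gamma,K)\ge cK$. If $\theta>0$, it has $n(\Gamma,K)\ge cK^{1+\theta}/(\log K)^{a+1}$.
3. Every constant $K$-safe rule has $n(\Gamma,K)\ge cK^2/\log K$.

Statements 1 and 3 are a counterpart for SVGD of the separation between clipped and fixed-step gradient descent in Zhang et al. (2020).

## 4 Examples

We have not tracked the dimension in the constants above. For Gaussian kernels that are narrow enough, they are explicit.

**Proposition 2.** Let $\kappa(r)=e^{-r^2/(2h^2)}$ with $2dL_1^2h^2\le1$. Then Definition 1 holds with $M_0=2L_0+3h^{-2}$ and $M_1=2L_1$. For $\varepsilon\le h^{-2}$, the rule $\Gamma(s)=(3L_0+4h^{-2}+5s/h)^{-1}$ reaches $I_{\rm Stein}\le\varepsilon$ within $(6L_0+18h^{-2})\,\mathrm{KL}(\mu_0)/\varepsilon$ iterations.

Consider $V=|x|^p/p$ with $p>2$. For every $L_1>0$ it is $(L_0,L_1)$-smooth with $L_0=(p-1)^{p-1}L_1^{2-p}$. Take $h=1$, $L_1=(2d)^{-1/2}$ and $\mu_0=\mathcal N(0,I_d)$, so that $\mathrm{KL}(\mu_0)=O_p(d^{p/2})$. Proposition 2 gives $O_p(d^{p-1}/\varepsilon)$ iterations. The corresponding bound of Sun et al. (2023) has order $\lambda_{BV}^{p-1}d^p/\varepsilon$, where $\lambda_{BV}$ is the Bolley–Villani constant.

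The potential in Theorem 2 is far from convex. Our second example shows that convexity lowers the threshold without removing it.

**Theorem 4 (Log-concave targets).** Let $\kappa(r)=(1+r^2)^{-a/2}$ with $a>0$.

1. If $a\ge2$, then (4), (5) and Corollary 1 hold with $\theta=0$ for every convex $V\in\mathcal V$, in every dimension.
2. If $a<2$ and $d\ge5$, then for suitable $c_0,c_1>0$ the convex potential $V_*=c_0\sqrt{1+|x|^2}+c_1\cosh(L_1x_1)$ belongs to $\mathcal V$ and is unstable.

The failing range $0<a<2$ is exactly the one recommended by Gorham and Mackey (2017) for detecting non-convergence, and adopted for that purpose by Sun et al. (2023).

## 5 Conclusion and future work

Under $(L_0,L_1)$-smoothness, the tail of the kernel decides whether the Stein discrepancy determines a safe step-size. Our results concern the population limit. The lower bounds are in $K$, for fixed $d$ and $\varepsilon$, and apply to safe rules. They do not cover non-monotone schedules or rules that use other statistics of $\mu$. We leave open the converse in dimension one, the log-concave threshold for $d\le4$, and the dependence on $d$ for wide kernels.

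# Appendix

## A Convergence results

### A.1 Proof of Proposition 1

Write $g=g_\mu$, $T=I-\gamma g$ and $X=\gamma Jg$. By (3), $\|X\|_{HS}\le1/2$, so $T$ is a $C^1$ diffeomorphism. A change of variables gives
$$\mathrm{KL}(T\#\mu)-\mathrm{KL}(\mu)=\int\big(V\circ T-V-\log|\det JT|\big)d\mu.\tag{6}$$
We have
$$-\log\det(I-X)=\sum_{j\ge1}\frac{\operatorname{tr}X^j}j\le\operatorname{tr}X+\|X\|_{HS}^2.$$
Since $L_1\gamma|g|\le1/4$, inequality (2) gives $V\circ T-V\le-\gamma\langle\nabla V,g\rangle+\gamma^2\ell|g|^2$. Integrate both bounds and use (1) and (3). ∎

### A.2 Proof of Theorem 1

In the definition of $\Lambda$ it suffices to consider scalar $f$ with $\|f\|_{\mathcal H_0}\le1$, by summing over components. Put $E=\int f^2d\nu$. The reproducing property gives
$$E=\Big\langle f,\int k_xf(x)\,\nu(dx)\Big\rangle_{\mathcal H_0}\le\|f\nu\|_k.\tag{7}$$
The Hardy–Littlewood–Sobolev inequality (Lieb and Loss, 2001, Theorem 4.3) states that, for $0<a<d$ and $F\ge0$,
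$$\iint F(x)F(y)|x-y|^{-a}dx\,dy\le C\|F\|_{L^p}^2,\qquad p=\frac{2d}{2d-a}.$$
Apply it to the function equal to $m_z=\int_{Q_z}|f|\,d\nu$ on $Q_z$. This yields
$$\|f\nu\|_k^2\le C\sum_{z,z'}\frac{m_zm_{z'}}{(1+|z-z'|)^a}\le C\Big(\sum_zm_z^p\Big)^{2/p}.$$
Now $m_z^2\le\nu(Q_z)\int_{Q_z}f^2d\nu$. By Hölder's inequality the last expression is at most $CE\,(\sum_z\nu(Q_z)^r)^{1/r}$, where $r=p/(2-p)=d/(d-a)$. Since $1/r=\theta+(1-\theta)/2$, inequality (7) and interpolation give
$$E\le C\Big(\sum_z\nu(Q_z)^r\Big)^{1/r}\le C\,\nu(\mathbb R^d)^\theta\Big(\sum_z\nu(Q_z)^2\Big)^{(1-\theta)/2}.$$
Lemmas 1 and 2 now prove (4).

Suppose $\mathrm{KL}(\mu_n)\le K$. Then $\gamma_nS(\mu_n)\le\eta$ and
$$\gamma_n\big(b^2+\Lambda(\mu_n)\big)\le\eta\big(b^2+2C(1+K)^\theta\big).$$
For small $c$, Proposition 1 applies and the last quantity is at most $1/2$. This gives (5) and $\mathrm{KL}(\mu_{n+1})\le K$, so we conclude by induction. ∎

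### A.3 Proof of Corollary 1

Summing (5) gives the iteration bound and $S(\mu_n)\to0$.

The distributions $D_n=\nabla\mu_n+\nabla V\mu_n$ satisfy $\int|\hat D_n|^2w=S(\mu_n)^2$, so $\hat D_n\to0$ in $L^2$ on every ball. By Lemma 1, $|\hat D_n(\xi)|/(1+|\xi|)$ is uniformly bounded. Hence $D_n\to0$ against every Schwartz function.

The sequence $(\mu_n)$ is tight because its divergences are bounded, an observation also used by Salim et al. (2022). Testing against $C_c^\infty$ shows that every weak limit point satisfies $\nabla\mu+\nabla V\mu=0$. Thus $\nabla(e^V\mu)=0$, and $\mu=\pi$. ∎

## B Complexity results

The lower bounds rest on two lemmas. The first turns cancellation into instability.

**Lemma 3.** Let $V\in\mathcal V$ and $s,\gamma,A,\lambda,D>0$. Let $\rho_+,\rho_-$ be nonnegative measures of mass $1/2$ with bounded densities and compact supports. Suppose that

- (a) $|\nabla V\mp Ae_1|\le1$ on the support of $\rho_\pm$;
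- (b) $\nabla^2V\succeq\lambda e_1e_1^\top$ within distance $\gamma s$ of both supports;
- (c) $A\|\rho_+-\rho_-\|_k\le D$.

Put $\rho=\rho_++\rho_-$, $\alpha=\|\rho\|_k$ and $m=\min\{1,\ s/(4(D+1+b\sqrt d))\}$. If $mA\alpha\ge4s$, there is $\mu$ with $S(\mu)=s$, $\mathrm{KL}(\mu)\le\sup\log(2\rho/\pi)$ and
$$\mathrm{Hess}_\mu(g_\mu)\ge s^2\Big(\frac{m\lambda\alpha^2}8-C\Big),$$
$$\mathrm{KL}\big((I-\gamma g_\mu)\#\mu\big)-\mathrm{KL}(\mu)\ge-\gamma s^2+\gamma^2s^2\Big(\frac{m\lambda\alpha^2}{16}-Ce^{L_1\gamma s}\Big).$$

Since $\alpha\le1$, we obtain the following criterion. A potential is unstable if, for each $s$ and $\gamma$, conditions (a)–(c) hold along a sequence with $D$ and $\lambda/A$ fixed and $A\alpha^2\to\infty$.

The second lemma supplies the cancellation.

**Lemma 4.** Let $R\ge d$ be an integer, $P\ge1$ and $0<r_0\le1/2$. There are nonnegative measures $\rho_\pm$ of mass $1/2$, with densities at most $Cr_0^{-d}$, such that
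$$\|\rho_+-\rho_-\|_k\le CR^{-d/2},\qquad\|\rho_++\rho_-\|_k^2\ge\kappa(2\sqrt d\,PR).$$
The measure $\rho_\pm$ is supported within distance $r_0$ of the points $Pz$ with $z\in\{1,\dots,2R\}^d$ and $(-1)^{z_1}=\pm1$.

To make our targets integrable, we use the convex function
$$\Omega(x)=c_0\sqrt{1+|x|^2},\qquad c_0=\min\Big\{\frac12,\frac{L_0}{2+2L_1}\Big\}.$$
Its gradient and Hessian are bounded by $c_0$. Hence $W+\Omega\in\mathcal V$ whenever $W\ge0$ is $(L_0/2,L_1)$-smooth. In particular, $V_*\in\mathcal V$ for $c_1=L_0/(2L_1^2)$.

### B.1 Proof of Theorem 2

We first reverse a gradient without creating a critical point. This is where $d\ge2$ is used.

Let $\zeta\in C_c^\infty(B(0,1/3))$ be radial and equal to $1$ on $B(0,1/4)$. Put $U_+(x)=x_1+\beta x_1^2\zeta(x)/2$, with $\beta>0$ so small that $\partial_1U_+\ge1/2$. Let $\Phi$ rotate the first two coordinates of $x$ by the fraction $\zeta(x)$ of a half-turn. It preserves $|x|$, so it is a smooth diffeomorphism whose inverse is the opposite rotation. Put $U_-=U_+\circ\Phi$.

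The functions $U_\pm$ have no critical points. They equal $x_1$ outside $B(0,1/3)$, and $\pm x_1+\beta x_1^2/2$ on $B(0,1/4)$. By compactness there is $C_1$ with
$$\|\nabla^2U_\pm\|_{op}\le C_1|\nabla U_\pm|,\qquad|U_\pm-x_1|\le C_1.$$
Fix an integer $P_0\ge\max\{1,C_1/L_1\}$.

Choose a smooth convex $v:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$ and has $v''\le L_0/2$. We require that, for every integer $R\ge d$, the slope $v'$ equals $A=R^{d/2}$ on an interval of length $C_1R+R(2R+1)$. Let $I_R$ be the rightmost part of that interval, of length $R(2R+1)$. Then $v\ge C_1AR$ on $I_R$.

Inside the slab $\{x_1\in I_R\}$, place disjoint cubes $x_{P,R}+P[0,2R+1]^d$, one for each integer $P\in[P_0,R]$. For each point $y=x_{P,R}+Pz$ with $z\in\{1,\dots,2R\}^d$, replace $v(x_1)$ on $B(y,P/3)$ by
$$v(y_1)+AP\,U_\pm\big((x-y)/P\big),\qquad\pm1=(-1)^{z_1}.$$
The resulting function $W$ is smooth and nonnegative, and $|\nabla W|\le Cv'(x_1)\le C|x|$. On the balls, $\|\nabla^2W\|_{op}\le(C_1/P)|\nabla W|\le L_1|\nabla W|$. Elsewhere, $\|\nabla^2W\|_{op}\le L_0/2$. Thus $V=W+\Omega$ lies in $\mathcal V$ and has the stated growth.

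Given $s$ and $\gamma$, fix an integer $P\ge\max\{P_0,4\gamma s+4\}$. For $R\ge\max\{P,d\}$, translate the measures of Lemma 4 by $x_{P,R}$. Condition (a) holds for small $r_0$, because $\nabla W(y)=\pm Ae_1$ and $|\nabla\Omega|\le1/2$. Condition (b) holds with $\lambda=\beta A/P$, and (c) holds with $D=C$. Finally,
$$A\alpha^2\ge R^{d/2}\kappa(2\sqrt d\,PR).$$
Since $\kappa$ is decreasing and $r^{d/2}\kappa(r)$ is unbounded, the right-hand side is unbounded over the integers $R$. Hence $V$ is unstable. ∎

### B.2 Proof of Theorem 3

Statement 1 follows from Theorem 1 and Corollary 1. For the rest, let $\Gamma$ be $K$-safe and put $\mathcal I=[b\sqrt d/2,\,2b\sqrt d]$.

**Step 1: a slow instance.** Let $V=L_0|x|^2/2$, and let $\mu_0$ be uniform on $B(0,e^{-K/(2d)})$. Then $\mathrm{KL}(\mu_0)\le K/2+C\le K$. Every $\mu_n$ is symmetric under $x\mapsto-x$. Thus $g_{\mu_n}(0)=0$, and (3) gives $|g_{\mu_n}(x)|\le bS(\mu_n)|x|$.

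The map $x\mapsto k_x\nabla V(x)-\nabla_xk_x$ is continuous into $\mathcal H$ and has norm $b\sqrt d$ at $0$. So there is $r_*>0$ such that $S(\mu)\in\mathcal I$ for every $\mu$ supported in $B(0,r_*)$. While the support stays in this ball, $I_{\rm Stein}>\varepsilon$, and one step multiplies its radius by at most $\exp(2b^2\sqrt d\,\sup_{\mathcal I}\Gamma)$. Therefore
$$n(\Gamma,K)\ge cK/\sup\nolimits_{\mathcal I}\Gamma.\tag{8}$$

**Step 2: safe steps are bounded.** Keep the same target and take $\mu=\mathcal N(y,I_d/L_0)$. Then $g_\mu=L_0y\int k_x\,\mu(dx)$ and $S(\mu)=L_0|y|\,\|\pi\|_k$. One step moves the mean to $(1-\gamma L_0\|\pi\|_k^2)y$.

A law with mean $y'$ has divergence at least $L_0|y'|^2/2$, with equality for translates of $\pi$. Choosing $|y|$ so that $S(\mu)$ takes any given value in $\mathcal I$, we find for large $K$ that
$$\sup\nolimits_{\mathcal I}\Gamma\le\bar\gamma:=2/(L_0\|\pi\|_k^2).$$
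With (8), this gives $n(\Gamma,K)\ge cK$.

**Step 3: slowly decaying kernels.** Let $\theta>0$. Put $\Delta=2b\sqrt d\,\bar\gamma+1$ and $c_2=L_0/(2L_1)$. For a large integer $R$, set $A=R^{d/2}$ and define $P$ by $c_2\sinh(L_1P/4)=A$. Then $P\asymp\log A$.

Once $P\ge10\Delta$, there is a smooth, odd, $2P$-periodic function $\tau$ with
$$|\tau'|\le1,\qquad|\tau|\le P/4+\Delta,\qquad\tau(t)=t/2\ \text{ for }|t|\le P/2+\Delta.$$
Indeed, on the rest of the period it must descend by at most $0.6P$ over a length of at least $0.8P$.

Define $W$ by $W'=c_2\sinh(L_1\tau)$ and $\min W=0$. This function is periodic and satisfies
$$|W''|\le L_0/2+L_1|W'|\le CA,\qquad W\le CAP.$$
At the points $P/2+Pj$ we have $W'=(-1)^jA$, and $W''\ge cA$ within distance $\Delta$ of them.

Take $V=W(x_1)+\Omega$ and the measures of Lemma 4, translated by $Pe_1/2$, with $r_0=c/A$. For $s\in\mathcal I$ and $\gamma=\Gamma(s)\le\bar\gamma$, conditions (a)–(c) hold with $\lambda=cA$ and $D=C$. Since $R\le A$ and $Z\le\int e^{-\Omega}$,
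$$\sup\log(2\rho/\pi)\le C(\log A+AP+PR)\le CA\log A.$$
Choose $R$ so that this is at most $K$ and $A\asymp K/\log K$. Then
$$A\alpha^2\ge cA(PR)^{-a}=cA^\theta P^{-a}\ge cK^\theta(\log K)^{-a-1}.$$
For large $K$, Lemma 3 applies, with $m\ge c$. Safety forces $\Gamma(s)(cA\alpha^2-C)\le1$ for all $s\in\mathcal I$. Together with (8), this proves statement 2.

**Step 4: constant rules.** Let $\Gamma\equiv\gamma$ and $V=V_*$. Let $\mu$ be uniform on $B(He_1,1)$, where $e^{L_1H}=cK$ and $c$ is small enough that $\mathrm{KL}(\mu)\le K$. The term involving $\nabla_xk$ integrates to zero by antisymmetry, so
$$\int\langle g_\mu,e_1\rangle\,d\mu=\iint k(x,y)\,\partial_1V_*(x)\,\mu(dx)\mu(dy)\ge cK.$$
Let $y$ be the mean after one step. Then $y_1\le H-c\gamma K$. By the Donsker–Varadhan and Jensen inequalities, the new divergence is at least
$$V_*(y)/2-\log\int e^{V_*/2}d\pi.$$
Safety therefore forces $|y_1|\le C\log K$, and so $\gamma\le C\log K/K$. Now (8) proves statement 3. ∎

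## C Proofs of the lemmas

We use the unit vector field
$$u=(L_0,L_1\nabla V)/\ell\in\mathbb R^{d+1}.$$
It satisfies $\|Ju\|_{op}\le L_1\|\nabla^2V\|_{op}/\ell\le\sqrt2L_1$.

### C.1 Proof of Lemma 1

Let $T_0=I-\nabla V/(4\ell)$. The displacement has length at most $1/(4L_1)$ and Lipschitz constant at most $\sqrt2/4<1/2$. Hence $T_0$ is a diffeomorphism with $\det JT_0\ge2^{-d}$, and a change of variables gives $\int e^{V-V\circ T_0}d\pi\le2^d$.

By (2), $V-V\circ T_0\ge|\nabla V|^2/(8\ell)$. Therefore
$$\ell\le L_0+L_1^2|\nabla V|^2/\ell\le L_0+8L_1^2(V-V\circ T_0).\tag{9}$$
Apply the Donsker–Varadhan inequality $\int F\,d\mu\le\mathrm{KL}(\mu)+\log\int e^Fd\pi$ to $F=V-V\circ T_0\ge0$. ∎

### C.2 Proof of Lemma 2

Suppose that $q\ge0$ is continuous and that both $q(z)$ and $(1-2L_1^2|z|^2)q(z)$ are positive definite. Positive definite functions that are nonpositive outside a ball are familiar from the packing bounds of Cohn and Elkies (2003).

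Since
$$\langle u(x),u(y)\rangle=1-\tfrac12|u(x)-u(y)|^2\ge\tfrac12+\tfrac12\big(1-2L_1^2|x-y|^2\big),$$
we obtain
$$L_0^2\|\mu\|_q^2+L_1^2\|\nabla V\mu\|_q^2=\iint q(x-y)\langle u(x),u(y)\rangle\,\nu(dx)\nu(dy)\ge\tfrac12\|\nu\|_q^2.\tag{10}$$

We construct such a $q$ with compactly supported spectrum. Write $t=(1-|\xi|^2)_+$. The $C^2$ function $\phi_0=t^3$ satisfies
$$\Delta\phi_0+\tfrac38(d+4)^2\phi_0=24t\big(1-(d+4)t/8\big)^2\ge0.$$
Hence $\phi(\xi)=\phi_0\big(\xi/((d+4)L_1)\big)$ satisfies $\phi+2L_1^2\Delta\phi\ge0$. Put
$$q(z)=\Big(\int e^{i\langle z,\xi\rangle}\phi(\xi)\,d\xi\Big)^2,$$
which is nonnegative because $\phi$ is real and even. The spectral densities of $q$ and of $(1-2L_1^2|z|^2)q$ are $\phi*\phi$ and $\phi*(\phi+2L_1^2\Delta\phi)$. Both are nonnegative, so (10) applies.

The function $\phi*\phi$ is bounded and compactly supported, so $\phi*\phi\le Cw$ and $\|\cdot\|_q\le C\|\cdot\|_k$. By (3) and (10), $\|\nu\|_q\le C(1+S(\mu))$.

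Finally, $q\ge q(0)/2$ on some ball $B(0,r_1)$. Split each $Q_z$ into a fixed number of cubes $Q$ of diameter less than $r_1$. By the Cauchy–Schwarz inequality and $q\ge0$,
$$\sum_z\nu(Q_z)^2\le C\sum_Q\nu(Q)^2\le C\|\nu\|_q^2.\qquad∎$$

### C.3 Proof of Lemma 3

For $t\in[0,1/2]$, define the probability measures
$$\rho^t=(1+t)\rho_++(1-t)\rho_-,\qquad\mu^t=(1-m)\pi+m\rho^t.$$
By convexity, $\mathrm{KL}(\mu^t)\le\mathrm{KL}(\rho^t)\le\sup\log(2\rho/\pi)$.

Put $G=\int k_x\,\rho(dx)$, so that $\|G\|_{\mathcal H_0}=\alpha$. Lemma 1 and integration by parts give $g_\pi=0$. By (a) and (c),
$$g_{\mu^t}=mAt\,Ge_1+\psi_t,\qquad\|\psi_t\|_{\mathcal H}\le m(D+1+b\sqrt d)\le s/4.$$
Thus $S(\mu^0)<s<S(\mu^{1/2})$. By continuity, some $t$ has $S(\mu^t)=s$. Fix it, and write $\mu=\mu^t$ and $g=g_\mu$, with first component $g_1$.

We have $mAt\alpha\ge3s/4$, so $\int g_1\,d\rho=\langle g_1,G\rangle_{\mathcal H_0}\ge\alpha s/2$. Since $\rho^t\ge\rho/2$, Jensen's inequality gives
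$$\int g_1^2\,d\rho^t\ge\alpha^2s^2/8.\tag{11}$$
The bound on the Hessian follows from (b), (3), (11) and $\int\ell\,d\pi\le C$.

The map $T=I-\gamma g$ need not be injective, but (6) still holds with "$\ge$". This is trivial if $T\#\mu$ has no density. If it has a density $\tilde\mu$, the area formula shows that $\det JT(x)\ne0$ and $\tilde\mu(Tx)\ge\mu(x)/|\det JT(x)|$ for $\mu$-almost every $x$, which gives the claim.

The inequality $\log|\det Y|\le(\|Y\|_{HS}^2-d)/2$ yields
$$-\log|\det JT|\ge\gamma\operatorname{div}g-\gamma^2b^2s^2/2.$$
By (b), the remainder $V\circ T-V+\gamma\langle\nabla V,g\rangle$ is at least $\gamma^2\lambda g_1^2/2$ on the support of $\rho$. By (2), it is at least $-\gamma^2s^2e^{L_1\gamma s}\ell$ everywhere. Integrate the first bound against $m\rho^t$ and the second against $(1-m)\pi$. By (1), the first-order terms sum to $-\gamma s^2$, and (11) completes the proof. ∎

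### C.4 Proof of Lemma 4

Define
$$\sigma=(2R)^{-d}\sum_{z\in\{1,\dots,R\}^d}\ \sum_{j=0}^d\binom dj(-1)^{z_1+j}\delta_{P(z+je_1)}.$$
All contributions to a given site have the same sign. So $\sigma$ has total variation $1$ and total mass $0$. Moreover, $\|\sigma\|_k^2\le R^{-d}\sum_{z\in\mathbb Z^d}|F(z)|$, where
$$F(z)=4^{-d}\sum_{j,j'=0}^d\binom dj\binom d{j'}(-1)^{j+j'}\kappa\big(P|z+(j-j')e_1|\big).$$
This is a finite difference of order $2d$, and $|F|\le1$.

By scaling, $|\partial_1^{2d}e^{-t|x|^2}|\le C|x|^{-2d}$ uniformly in $t>0$. Hence $|F(z)|\le C|z|^{-2d}$ for $|z|\ge2d$, uniformly in $P$. It follows that $\|\sigma\|_k^2\le CR^{-d}$.

Let $\rho_\pm$ be the positive and negative parts of $\sigma$, convolved with the uniform law on $B(0,r_0)$. Convolution does not increase $|\hat\sigma|$, so the first bound persists. The second holds because the support of $\rho_++\rho_-$ has diameter at most $2\sqrt d\,PR$. ∎

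## D Proofs for the examples

In the notation of (7), the Cauchy–Schwarz inequality gives $\|f\nu\|_k^2\le E\,\|\nu\|_{k^2}$. Therefore
$$\Lambda(\mu)\le\|\nu\|_{k^2}\le\|\nu\|_k.\tag{12}$$

### D.1 Proof of Proposition 2

Here $b=1/h$ and $w\propto e^{-h^2|\xi|^2/2}$, so
$$w+2L_1^2\Delta w\ge(1-2dL_1^2h^2)w\ge0.$$
Thus (10) holds with $q=k$. With (3) and (12),
$$\Lambda(\mu)\le\sqrt2\big(L_0+L_1S(\mu)+L_1\sqrt d/h\big)\le\sqrt2\big(L_0+L_1S(\mu)\big)+h^{-2}.$$
This gives the values of $M_0$ and $M_1$.

Since $2b+4L_1\le5/h$, the stated rule satisfies the hypothesis of Proposition 1 and has $\gamma(b^2+\Lambda)\le1/2$. The function $s^2\Gamma(s)$ is increasing. While $S(\mu_n)^2>\varepsilon$, each step therefore lowers the divergence by at least
$$\varepsilon\,\Gamma(\sqrt\varepsilon)/2\ge\varepsilon/(6L_0+18h^{-2}).\qquad∎$$

### D.2 Proof of Theorem 4

**Statement 1.** By Theorem 1 we may assume $2\le a<d/2$. By (12), it suffices to prove $\|\nu\|_{k^2}\le C(1+S(\mu))$; the rest then follows as in Appendix A. Put $\sigma=\nabla V\mu$.

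For $R\ge1$ and $y\in\mathbb R^d$, let $x_*$ minimize $V$ on the closed ball of center $y$ and radius $2R+1/L_1$. For $x\in B(y,2R)$, inequality (9) and convexity give
$$\ell(x)\le L_0+8L_1^2\big(V(x)-V(x_*)\big)\le L_0+8L_1^2\langle\nabla V(x),x-x_*\rangle.$$
Take $\chi_0\in C_c^\infty(B(0,2))$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $B(0,1)$. Set $\chi_j(x)=x_j\chi_0(x)$. Integrate the last inequality against $\chi_0((x-y)/R)\,\mu(dx)$ and write $x-x_*=(x-y)+(y-x_*)$. We obtain
$$\nu(B(y,R))\le L_0\,\mu(B(y,2R))+CR\sum_{j=0}^d\Big|\int\chi_j\Big(\frac{x-y}R\Big)\sigma(dx)\Big|.$$
Square this and integrate against $R^{-d}dy$. Fubini's theorem, Plancherel's identity and the rapid decay of $\hat\chi_j$ give
$$(\nu\otimes\nu)\{|x-x'|\le R\}\le C+CR^{d+2}\int\frac{|\hat\sigma(\xi)|^2}{(1+R|\xi|)^{2d}}\,d\xi.$$
Because $2a\ge a+2$, we have $\kappa(r)^2\le C\sum_RR^{-a-2}\mathbf 1_{r\le R}$, where $R$ runs over $1,2,4,\dots$. Summing over these $R$ yields
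$$\|\nu\|_{k^2}^2\le C+C\int_{|\xi|\le1}|\hat\sigma|^2|\xi|^{a-d}d\xi+C\int_{|\xi|>1}|\hat\sigma|^2|\xi|^{-2d}d\xi.$$

For this kernel, $M(dt)\propto t^{a/2-1}e^{-t}dt$. Restricting the integral that defines $w$ to $t\in[|\xi|^2,2|\xi|^2]$ shows that $w(\xi)\ge c|\xi|^{a-d}$ for $|\xi|\le1$. So the first integral is at most $C\|\sigma\|_k^2\le C(1+S(\mu))^2$.

For $|\xi|>1$ we have $|\xi|^{-2d}\le2^d\prod_i(1+\xi_i^2)^{-1}$. This product is a multiple of the spectral density of $e^{-\sum_i|x_i|}$. Since $|\sigma|\le\nu/L_1$, the second integral is at most
$$C\sum_{z,z'}e^{-|z-z'|}\nu(Q_z)\nu(Q_{z'})\le C\sum_z\nu(Q_z)^2.$$
Lemma 2 completes the proof of statement 1.

**Statement 2.** Fix $s,\gamma>0$. For large $H$, put
$$A=c_1L_1\sinh(L_1H),\qquad R=(AH)^{2/(a+2)}.$$
Let $Y,Y'$ be independent and uniform on the ball of radius $R$ in $\mathbb R^{d-1}$. Let $\rho_\pm$ be one half of the law of $(\pm H,Y)$, each convolved with the uniform law on the same small ball. For $V_*$, condition (a) of Lemma 3 holds if that ball is small enough. Condition (b) holds with $\lambda/A$ independent of $H$.

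Write $\varrho=|Y-Y'|$. Since $a+2<4\le d-1$, the moment $\mathbb E\varrho^{-a-2}$ is finite and equals $CR^{-a-2}$. Thus
$$\|\rho_+-\rho_-\|_k^2\le\tfrac12\mathbb E\big[(1+\varrho^2)^{-a/2}-(1+\varrho^2+4H^2)^{-a/2}\big]\le aH^2\,\mathbb E\varrho^{-a-2}\le CA^{-2},$$
which is (c) with $D$ independent of $H$.

For large $H$ the support of $\rho$ has diameter at most $CR$. Hence
$$A\alpha^2\ge cAR^{-a}=cA^{\frac{2-a}{2+a}}H^{-\frac{2a}{2+a}}\longrightarrow\infty,$$
because $a<2$ and $A$ grows exponentially in $H$. By Lemma 3, $V_*$ is unstable. ∎
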